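# On the smallest type II error of additivity tests under random design and small normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the type II error of a test of additivity can decrease at a fixed alternative, if the test must keep its asymptotic level for every smooth positive design density on the unit cube. For a smooth regression function and normal errors with standard deviation $\sigma$, we study the best exponential rate in the sample size as $\sigma\to0$. Under nondegeneracy conditions on the mixed second derivatives it behaves like $\kappa\log(1/\sigma)$, with $\kappa=1/2$ for two covariates and $\kappa=1$ for four or more. Our main result concerns three covariates with nonvanishing mixed second derivatives, where an explicit third order expression $J$ enters. If $J$ vanishes to order $k$ on a surface satisfying a transversality condition, and nowhere else, then $\kappa=1/2+1/(k+3)$. In particular $\kappa=3/4$ on an open set of regression functions. If $J$ has no zeros we obtain the bounds $3/4$ and $5/6$. The latter is exact when the components under the hypothesis obey a fixed, large bound on four derivatives. The main tool is a new inequality for trilinear oscillatory integrals, whose exponent is optimal when $J$ vanishes as described.

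AMS Subject Classification: 62G10, 62G20, 42B20
Keywords: test of additivity, error exponent, dependent covariates, oscillatory integrals.

# 1 Introduction

Kernel tests for additivity of a regression function were developed by Gozalo and Linton (2001) and Dette and von Lieres (2001). Dette, von Lieres and Sperlich (2001), henceforth DLS, compared four such tests based on marginal integration. They stated central limit theorems under fixed alternatives and proposed to calculate type II errors from them. Their simulations showed that strongly dependent covariates make the tests unreliable, and that two and three covariates behave very differently.

At a fixed alternative a type II error is a large deviation, which a central limit theorem does not describe. The classical measure of performance is then the exponential rate of Hodges and Lehmann (1956). Optimality in this sense was studied by Kallenberg and Kourouklis (1992), and for kernel tests of goodness of fit by Zhu, Chen, Yang and Chen (2019). The minimax theory for additivity, see Abramovich, De Feis and Sapatinas (2009), concerns shrinking alternatives instead.

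In this article we bound the rate of every asymptotically valid test of additivity, for smooth alternatives with small normal errors. This limits what any change of smoother, statistic or bootstrap can achieve. Even with independent covariates, the whole sample may fall into a thin set on which the regression function is almost additive. It then looks like a sample from an additive model with strongly dependent covariates, and a valid test has to accept. The rate is therefore governed by the largest volume of a set on which the regression function is within $\sigma$ of an additive function. This reduction uses only standard arguments. The difficulty is to find the volume, since the additive function may oscillate arbitrarily fast.

Such volumes are controlled by oscillatory integrals, see Carbery, Christ and Wright (1999). For two covariates, and for four or more, a theorem of Hörmander (1973) suffices in the nondegenerate case. For three covariates one needs the best $\gamma$ in

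$$\Big|\int_{[0,1]^3}e^{i\lambda m(x)}g_1(x_1)g_2(x_2)g_3(x_3)\,dx\Big|\le C\lambda^{-\gamma},\qquad |g_j|\le1. \tag{1.1}$$

This is the trilinear case of Question 1.1 in Christ (2020). The results of Phong, Stein and Sturm (2001) and Gilula, Gressman and Xiao (2018) give exponents up to $1/2$. Christ obtained some unspecified $\gamma>1/2$, even for square integrable factors, when $m$ is analytic, has nonvanishing mixed second derivatives and is not "rank one degenerate". He also gave exact exponents for special functions such as $x_1x_2+x_2x_3^k$. For $m=x_3(x_1+x_2)+P(x_1,x_2)$ the problem is related to the planar integrals of Christ, Li, Tao and Thiele (2005).

We prove (1.1) with $\gamma=3/4$, up to a logarithm, under explicit conditions that are stable under perturbation of $m$. We also show that $3/4$ is optimal on an open set of functions. To our knowledge the optimal exponent was not known on any open set with nonvanishing mixed second derivatives.

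Section 2 defines the rates and relates them to volumes. Section 3 contains the main results and Section 4 gives examples. All proofs are in the Appendix, Section 5.

# 2 Error Exponents and Additive Models

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+\sigma(X)\varepsilon ,\qquad X\in Q=[0,1]^d, \tag{2.1}$$

and $\varepsilon$ is independent of $X$ with mean 0 and variance 1. A function is called additive if it has the form $a(x)=\sum_ja_j(x_j)$. Smooth means infinitely differentiable.

## 2.1 Definitions

Fix an integer $r\ge1$ and a level $\alpha\in(0,1)$. As in DLS, the hypothesis $H_0$ consists of all models (2.1) with additive regression function that satisfy the following conditions.

*(A1) The design density is positive on $Q$ and belongs to $C^r(Q)$.*

*(A2) The regression function belongs to $C^r(Q)$.*

*(A3) The function $\sigma(\cdot)$ is positive and continuous on $Q$.*

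*(A4) $E[\varepsilon^4]<\infty$.*

A sequence of tests is *valid* if, for each model in $H_0$, the upper limit of its rejection probability is at most $\alpha$. No uniformity is required. Note that the densities in $H_0$ have no common positive lower bound.

For the alternative we fix a density $f$ satisfying (A1) and a non-additive function $m$ that is smooth near $Q$. We take $\varepsilon\sim N(0,1)$ and a constant $\sigma>0$. With $\beta_n$ denoting the type II error at this alternative, put

$$I(\sigma)=\sup_{\text{valid tests}}\ \limsup_{n\to\infty}\Big(-\frac1n\log\beta_n\Big). \tag{2.2}$$

To bound $I(\sigma)$ from below we compare two variance estimators, following the idea of Dette (1999) behind the statistic $T_{3n}$ of DLS. Divide $Q$ into $N^d$ equal cubes, where $N=\lfloor n^{1/(2d)}\rfloor$. Let $RSS_1$ be the smallest residual sum of squares among functions constant on these cubes, and $RSS_0$ the smallest among those that are also additive. Reject if

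$$RSS_0>2\,RSS_1. \tag{2.3}$$

This test does not use $f$, $m$ or $\sigma$. We write $I^*(\sigma)=\liminf_n(-n^{-1}\log\beta_n)$ for its exponent.

## 2.2 On the Role of Dependent Covariates

For a measurable additive function $a$ define

$$Z_a(\sigma)=\int_Q\exp\Big\{-\frac{(m(x)-a(x))^2}{2\sigma^2}\Big\}f(x)\,dx,\qquad Z(\sigma)=\sup_aZ_a(\sigma). \tag{2.4}$$

The following reduction combines Stein's lemma (see Chernoff, 1956) with a count of cell frequencies as in Hoeffding (1965).

**Lemma 1** *The test (2.3) is valid, and for every smooth additive function $a$*

$$-\log\{2Z(6\sigma)\}\le I^*(\sigma)\le I(\sigma)\le-\log Z_a(\sigma). \tag{2.5}$$

For illustration let $d=2$ and $m=x_1x_2$. With $a=(x_1^2+x_2^2)/2$ we have $m-a=-(x_1-x_2)^2/2$. Thus $|m-a|\le\sigma$ on a band of width of order $\sigma^{1/2}$ around the diagonal. All $n$ covariate vectors lie in this band with probability at least $(c\sigma^{1/2})^n$, and their sample correlation is then typically close to one. Lemma 1 says that no valid test has an essentially smaller type II error.

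If we compared the alternative only with additive models having the same design, we would get a bound on $I(\sigma)$ of order $\sigma^{-2}$. The logarithmic order comes from requiring validity under dependent designs.

# 3 Bounds for Tests of Additivity

Write $m_{ij}=\partial_i\partial_jm$. For $d=3$ we introduce the vector fields

$$V_1=(0,m_{13},-m_{12}),\qquad V_2=(-m_{23},0,m_{12}),\qquad V_3=(m_{23},-m_{13},0). \tag{3.1}$$

Their components are denoted by $V_j^i$, and $V_j\phi=V_j\cdot\nabla\phi$. Define

$$J=D^3m(V_1,V_2,V_3)=\sum_{i,j,l}(\partial_i\partial_j\partial_lm)\,V_1^iV_2^jV_3^l. \tag{3.2}$$

Since $V_j^j=0$, adding an additive function to $m$ does not change $J$.

## 3.1 Main Results

In dimension three we use two assumptions.

*(B1) The derivatives $m_{12},m_{13},m_{23}$ have no zeros in $Q$.*

*(B2) Near $Q$ we have $J=\phi^kJ_0$, with an integer $k\ge1$ and smooth functions $\phi,J_0$. The function $J_0$ has no zeros in $Q$, and $V_1\phi,V_2\phi,V_3\phi$ are nonzero at every zero of $\phi$ in $Q$.*

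If $J$ has no zeros, (B2) holds with $k=1$ and $\phi=J$.

**Theorem 1** *Consider the alternative of Section 2.1. In each of the cases (i)–(iii) there is a constant $C=C(m,f)$ such that, for all $0<\sigma<1/20$,*

$$\kappa\log\frac1\sigma-\frac32\log\log\frac1\sigma-C\ \le\ I^*(\sigma)\ \le\ I(\sigma)\ \le\ \kappa\log\frac1\sigma+C. \tag{3.3}$$

(i) *If $d=2$ and $m_{12}$ has no zeros in $Q$, then $\kappa=1/2$.*

(ii) *If $d=3$, (B1) and (B2) hold, and $\phi$ has a zero in the interior of $Q$, then*

$$\kappa=\frac12+\frac1{k+3}. \tag{3.4}$$

(iii) *If $d\ge4$ and at each point of $Q$ there are distinct indices $i,j,p,q$ with $m_{ij}m_{pq}\ne m_{iq}m_{pj}$, then $\kappa=1$.*

(iv) *Let $d=3$, let (B1) hold and let $J$ have no zeros in $Q$. Then the first inequality in (3.3) holds with $\kappa=3/4$ and the last with $\kappa=5/6$.*

*Let further $\mathcal A_B$ be the class of additive functions whose components have $C^4$ norm at most $B$. Suppose that $H_0$ is restricted to regression functions in $\mathcal A_B$, and that $RSS_0$ is the infimum over $\mathcal A_B$. Then in case (iv), for every sufficiently large $B$, all of (3.3) holds with $\kappa=5/6$ and $C=C(m,f,B)$.*

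For the unrestricted hypothesis we have not closed the gap in (iv). The lower bounds with the constants (3.4) and $3/4$ rest on the following inequality.

**Theorem 2** *Let $d=3$, assume (B1) and (B2), and define $\kappa$ by (3.4). There is a constant $C=C(m)$ such that, for all $\lambda\ge2$ and all measurable $g_j:[0,1]\to\mathbb C$ with $|g_j|\le1$,*

$$\Big|\int_Qe^{i\lambda m(x)}\prod_{j=1}^3g_j(x_j)\,dx\Big|\le C\lambda^{-\kappa}(\log\lambda)^{3/2}. \tag{3.5}$$

*If $\phi$ has a zero in the interior of $Q$, then (3.5) fails for every larger exponent.*

For $k=1$ the conditions of case (ii) say that (B1) holds, that $J$ changes sign, and that $J$ has no common zero with any $V_jJ$. These properties persist under small $C^4$ perturbations. Hence $\kappa=3/4$ on an open set of smooth functions, which is nonempty by Section 4.2. Geometrically, the $V_j$ span a field of planes. It is a contact structure where $J\neq0$, and for $k=1$ it has the singularity of Martinet (1970) where $J=0$.

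It is instructive to compare (3.3) with the normal approximation in Section 3.1 of DLS. Read literally, that approximation gives the exponent $M_j^4/(2\mu_j^2)$ in their notation, which has the form $1/(c_1\sigma^2+c_2)$. It is either bounded or of order $\sigma^{-2}$, whereas the best exponent is logarithmic. The constant $\kappa$ depends neither on $f$ nor on a constant factor in $m$, so it cannot be read off from an $L^2$ measure of non-additivity. We do not determine the exponents of the four individual tests of DLS.

# 4 Examples

## 4.1 The cases $d=2$ and $d\ge4$

The bivariate simulation model of DLS adds a multiple of $x_1x_2$ to an additive function. For designs on the cube this is case (i), so $\kappa=1/2$.

The function $x_1x_2+x_3x_4$ belongs to case (iii). For $d\ge6$ every smooth function belongs to this case after adding almost any quadratic form. Indeed, consider an array $(m_{ij})_{i<j}$ that violates the condition and has, say, $m_{12}\neq0$. The vectors $(m_{1p})_{p\ge3}$ and $(m_{2p})_{p\ge3}$ are linearly dependent, and together with $m_{12}$ they determine the array. Such arrays thus depend on $d$ parameters. Letting $x$ vary, the exceptional quadratic coefficients depend smoothly on $2d<d(d-1)/2$ parameters and form a null set.

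## 4.2 The case $d=3$

Consider

$$m(x)=x_3(x_1+x_2)+P(x_1-x_2), \tag{4.1}$$

where $P''$ has no zeros in $[-1,1]$. Then (B1) holds and $J=2P'''(x_1-x_2)$. The derivatives of $x_1-x_2$ along $V_1,V_2,V_3$ are $-1,-1,2$. Table 1 lists some choices of $P$.

| $P(v)$ | zeros of $J$ | constant $\kappa$ |
|---|---|---|
| $e^v$ | none | between $3/4$ and $5/6$; equal to $5/6$ for $\mathcal A_B$ with $B$ large |
| $\cos v$ | order 1 | $3/4$ |
| $v^2+v^{k+3}/(k+3)^2$ | order $k$ | $1/2+1/(k+3)$ |

Table 1: *Constants in (3.3) for model (4.1).*

For $P=\cos$ the critical set is easy to see. Up to an additive function, $m$ equals

$$\tfrac12\big(x_1+x_2+x_3-\tfrac32\big)^2+O\big((x_1-x_2)^4\big).$$

This is of order $\sigma$ on a tube with cross section $\sigma^{1/2}\times\sigma^{1/4}$ around the line $x_2=x_1$, $x_3=3/2-2x_1$. On this tube all three covariates are almost perfectly correlated. Theorem 2 shows that no additive function, however irregular, gains more than a logarithmic factor in volume.

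# 5 Appendix: Proofs

Constants $c,C>0$ may change from line to line, and $|E|$ is the Lebesgue measure of a set $E$. We use the following theorem of Hörmander (1973).

**(H)** *Let $\chi\in C_c^\infty(\mathbb R^p\times\mathbb R^p)$. Let $\varphi$ be real and smooth near the support of $\chi$, with $\det(\partial^2\varphi/\partial u\,\partial t)\neq0$ there. Then for $\lambda\ge1$ the operator $g\mapsto\int e^{i\lambda\varphi(u,\cdot)}\chi(u,\cdot)g(u)\,du$ has norm at most $C\lambda^{-p/2}$ on $L^2(\mathbb R^p)$. The constant is uniform over families that are bounded in $C^\infty$, have a common compact support, and have determinant bounded away from zero.*

**Proof of Lemma 1:**

Let $\|\cdot\|$ be the Euclidean norm of the vector of values at the $n$ observations. Let $m_N$ be the step function that agrees with the regression function at the centres of the cubes.

Under $H_0$ the function $m_N$ is additive and converges uniformly to the regression function. Hence $RSS_0/n\le E[\sigma^2(X)]+o_P(1)$. The projection of the error vector onto the step functions has expected squared norm at most $N^d\sup\sigma^2=o(n)$. Hence $RSS_1/n\to E[\sigma^2(X)]$ in probability, and the rejection probability tends to zero.

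Under the alternative take $n$ so large that $\sup|m-m_N|\le\sigma/5$. Let $\hat a$ minimize $\|m_N-a\|$ over additive step functions. It can be chosen as a function of the cell frequencies, so it lies in a fixed set of at most $(n+1)^{N^d}=e^{o(n)}$ functions. If the test accepts, then

$$\|m_N-\hat a\|\le\|m_N-Y\|+RSS_0^{1/2}\le(1+\sqrt2)\|Y-m_N\|,$$

and consequently

$$\|m-\hat a\|\le3\sigma\|\varepsilon\|+\sigma\sqrt n. \tag{A.1}$$

For a fixed $a$ in place of $\hat a$, Markov's inequality bounds the probability of (A.1) by

$$E\exp\Big\{\frac{\|\varepsilon\|^2}4+\frac n{36}-\frac{\|m-a\|^2}{72\sigma^2}\Big\}=\big\{\sqrt2\,e^{1/36}Z_a(6\sigma)\big\}^n .$$

A union bound gives the first inequality in (2.5).

For the last inequality let $P_0$ be the model with regression function $a$, errors $N(0,\sigma^2)$ and design density $f\exp\{-(m-a)^2/(2\sigma^2)\}/Z_a(\sigma)$. It belongs to $H_0$. The alternative $P_1$ satisfies

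$$\log\frac{dP_1}{dP_0}=\log Z_a(\sigma)+\frac{(m-a)(X)\,\{Y-a(X)\}}{\sigma^2},$$

and the last term has mean zero under $P_0$. Fix $\delta>0$. With $P_0$-probability tending to one, the likelihood ratio of the sample exceeds $Z_a(\sigma)^ne^{-n\delta}$. Every valid test therefore has $\beta_n\ge(1-\alpha-o(1))Z_a(\sigma)^ne^{-n\delta}$. □

**Additive approximation along curves:**

Let $\gamma(s)$ be a smooth curve with $\gamma_j'\neq0$ for all $j$. Define functions $a_j$ locally by

$$a_j'(\gamma_j(s))=\partial_jm(\gamma(s)),\qquad a_j(\gamma_j(0))=m(\gamma(0))/d. \tag{A.2}$$

Then $u=m-\sum_ja_j$ and $\nabla u$ vanish on the curve.

Now let $d=3$ and assume (B1). Put $\omega=(1/m_{23},1/m_{13},1/m_{12})^T$ and $b=m_{12}m_{13}m_{23}$. The vector $V_j$ spans the line in $\omega^\perp$ with vanishing $j$-th component. There are smooth functions $q_j$ such that

$$D^2m=\operatorname{diag}(q_1,q_2,q_3)+b\,\omega\omega^T. \tag{A.3}$$

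Let $\{i,j,l\}=\{1,2,3\}$. Differentiate (A.3) along $V_i$ and apply the result to $V_j,V_l\in\omega^\perp$. The rank one term drops out, and we obtain

$$J=(V_iq_i)\,V_j^iV_l^i. \tag{A.4}$$

Suppose the curve in (A.2) satisfies $\omega\cdot\gamma'=0$. Differentiating $\nabla u=0$ along it gives $(q_j-a_j'')\gamma_j'=0$. Hence

$$D^2u=b\,\omega\omega^T\quad\text{on the curve.} \tag{A.5}$$

The next lemma says that, near a zero of $J$, the function $m$ is very close to the envelope of a family of additive functions.

**Lemma 2** *Assume (B1) and (B2), and let $x^0\in Q$ be a zero of $\phi$. Near $(x^0,0)$ there is a smooth function $S(x,t)=\sum_ja_j(x_j,t)$ with the following properties. At $(x^0,0)$ we have $S_t=0$ and $S_{tt}\neq0$, and $\nabla_xS_t$ is a nonzero multiple of $\omega$. If $t^*(x)$ denotes the local solution of $S_t(x,t)=0$, then*

$$R(x):=m(x)-S(x,t^*(x))=\rho(x)\phi(x)^{k+3} \tag{A.6}$$

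*with a smooth function $\rho$ and $\rho(x^0)\neq0$.*

*Proof.* The field $W=(V_2\phi)V_1-(V_1\phi)V_2$ is nonzero, lies in $\omega^\perp$, and is tangent to the surface $\Sigma=\{\phi=0\}$. No $V_j$ is tangent to $\Sigma$, so all components of $W$ are nonzero. Parametrize $\Sigma$ by $\gamma(s,t)$ with $\gamma(0,0)=x^0$ and $\partial_s\gamma=W$. The tangent plane of $\Sigma$ differs from $\omega^\perp$, so $\mu=\omega\cdot\partial_t\gamma\neq0$.

Apply (A.2) to each curve $\gamma(\cdot,t)$. This defines smooth functions $a_j(x_j,t)$. At the points $(\gamma(s,t),t)$ we have

$$m-S=0,\qquad\nabla_x(m-S)=0,\qquad D_x^2(m-S)=b\,\omega\omega^T.$$

Differentiating the first two identities in $t$ gives $S_t=0$ and $\nabla_xS_t=b\mu\,\omega$. Differentiating $S_t=0$ gives $S_{tt}=-b\mu^2$. In particular $t^*(\gamma(s,t))=t$.

The function $S^*(x)=S(x,t^*(x))$ has Hessian

$$D^2S^*=\operatorname{diag}\big(\partial_j^2a_j(x_j,t^*(x))\big)-\frac{\nabla_xS_t\,\nabla_xS_t^T}{S_{tt}}. \tag{A.7}$$

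On $\Sigma$ this equals $D^2m$. So $R$, $\nabla R$ and $D^2R$ vanish on $\Sigma$, and $R$ is a smooth multiple of $\phi^3$.

Let $V_j^*$ and $J^*$ be the quantities (3.1) and (3.2) for $S^*$. Formula (A.7) is the decomposition (A.3) for $S^*$, and its rank one part has the direction of $\nabla t^*$. Thus $V_j^*$ annihilates both $x_j$ and $t^*$, and (A.4) shows that $J^*\equiv0$.

Suppose that $R=\rho\phi^p$ with $p\ge3$. Then $V_j=V_j^*+O(|\phi|^{p-2})$, and therefore

$$J=p(p-1)(p-2)\,\rho\,\phi^{p-3}\prod_{j}V_j\phi+O(|\phi|^{p-2}).$$

Compare this with $J=\phi^kJ_0$. If $p<k+3$, then $\rho$ vanishes on $\Sigma$ and $p$ can be increased by one. For $p=k+3$ we get $\rho(x^0)\neq0$. □

**Proof of Theorem 2 [the inequality]:**

Like Christ (2020) we decompose the factors in position and frequency. Here the windows are adapted to the family of Lemma 2 and to the distance from $\Sigma$. The dyadic splitting follows the method of Phong and Stein (1997), and step (c) is a version of the $L^2$ argument of Córdoba (1977).

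Extend the $g_j$ by zero. By a partition of unity it suffices to bound $\Lambda=\int e^{i\lambda m}\chi\prod_jg_j\,dx$ for large $\lambda$, where $\chi$ is smooth and supported in a sufficiently small neighbourhood of a point $x^0\in Q$. We distinguish two cases.

In the *singular case* $\phi(x^0)=0$ we take $a_j,S,t^*,R$ from Lemma 2. In the *regular case* $J(x^0)\neq0$ we put $a_j(x_j,t)=tx_j-t^2/6$ and $S=\sum_ja_j$. Then $t^*=x_1+x_2+x_3$, and we again set $R=m-S(\cdot,t^*)$.

In both cases $S_{tt}\neq0$ and $\partial_j\partial_ta_j\neq0$ locally. Put $\Psi(x,t)=S(x,t)+R(x)$. Stationary phase in the single variable $t$ gives

$$\Lambda=\lambda^{1/2}\iint e^{i\lambda\Psi(x,t)}\tilde\chi(x,t)\prod_jg_j(x_j)\,dx\,dt+O(\lambda^{-1}). \tag{A.8}$$

Here $\tilde\chi$ is a constant multiple of $\chi(x)|S_{tt}(x,t^*(x))|^{1/2}\chi_0(t-t^*(x))$, where $\chi_0$ is a smooth cutoff with small support and $\chi_0(0)=1$.

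In the singular case let $\tau_0=\lambda^{-1/(k+3)}$ and split $\tilde\chi$ by a smooth dyadic partition of unity in $\phi$. There is a *central piece*, supported in $|\phi|\le2\tau$ with $\tau=\tau_0$. There are also $O(\log\lambda)$ *outer pieces*, each supported in $\tau/2\le\pm\phi\le2\tau$ for one sign and some $\tau\ge\tau_0$. Only small $\tau$ occur, because the support of $\chi$ is small. In the regular case we do not split, and we set $\tau=1$.

Fix one piece. Call its amplitude $\chi_\tau$ and its contribution to (A.8) $\Lambda_\tau$. Define the window widths

$$w=\lambda^{-1/2}\tau^{-(k+1)/2},\qquad h=\frac1{\lambda w}=\lambda^{-1/2}\tau^{(k+1)/2}. \tag{A.9}$$

Then $w\le\tau\le1$, and $w,h\to0$ uniformly in $\tau$. Choose a smooth $\psi\ge0$ with $\int\psi=1$. We take its support so small that $|\phi(y+wu)-\phi(y)|\le w/4$ whenever all $u_j\in\operatorname{supp}\psi$. Put

$$A_j(y_j,t)=\int\Big|\int g_j(y_j+wu)\,e^{i\lambda a_j(y_j+wu,t)}e^{i\xi u}\psi(u)\,du\Big|\frac{d\xi}{1+\xi^2}.$$

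For $y$ in a small neighbourhood $U$ of $x^0$ and for small $z$, define $T_j=T_j(y,z)$ by

$$\partial_ja_j(y_j,T_j)=\partial_ja_j(y_j,t^*(y)+z)+\partial_jR(y). \tag{A.10}$$

In the regular case this means $T_j=\partial_jm(y)+z$. In the singular case the implicit function theorem and (A.6) give

$$T_j=t^*(y)+z+\phi(y)^{k+2}c_j(y,z),\qquad c_j(x^0,0)=\frac{(k+3)\rho\,\partial_j\phi}{\partial_jS_t}\Big|_{(x^0,0)}, \tag{A.11}$$

with smooth functions $c_j$. The supports of $\chi$ and $\chi_0$ are chosen strictly inside $U$ and the range of $z$.

Let $\Omega=U$ in the regular case. Let $\Omega=U\cap\{\tau/4\le\pm\phi\le3\tau\}$ for an outer piece, and $\Omega=U\cap\{|\phi|\le3\tau\}$ for the central piece. Finally set

$$\Gamma(z)=\int_\Omega\prod_jA_j(y_j,T_j(y,z))\,dy.$$

We establish three estimates.

**(a)** $A_j\le C$ and $\int A_j(y_j,t)^2dt\le Ch$, where $t$ runs over a fixed interval containing the values of $T_j$.

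**(b)** $|\Lambda_\tau|\le C\lambda^{1/2}w\,\sup_z\Gamma(z)$.

**(c)** $\Gamma(z)\le Ch\tau$ for the central piece. Otherwise $\Gamma(z)\le Ch^{3/2}\tau^{-k/2}(\log\lambda)^{1/2}$.

By (b), (c) and (A.9), the central piece is at most $C\lambda^{-1/2}\tau_0=C\lambda^{-\kappa}$. Every other piece satisfies

$$|\Lambda_\tau|\le C\lambda^{-3/4}\tau^{(1-k)/4}(\log\lambda)^{1/2}\le C\lambda^{-\kappa}(\log\lambda)^{1/2},$$

since $k\ge1$ and $\tau\ge\tau_0$. Summation over the pieces gives (3.5).

*Proof of (a):* The first bound is obvious. For the second write

$$\lambda\{a_j(y_j+wu,t)-a_j(y_j,t)\}=\lambda w\,\varphi(u,t).$$

The functions $\varphi$ are bounded in $C^\infty$ and satisfy $|\varphi_{ut}|\ge c$. Apply (H) to the bounded function $g_j(y_j+wu)e^{i\xi u}$ on the support of $\psi$. The inner integral in the definition of $A_j$ then has $L^2(dt)$ norm at most $C(\lambda w)^{-1/2}=Ch^{1/2}$, uniformly in $\xi$ and $y_j$. Minkowski's inequality gives (a).

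*Proof of (b):* Since $\int\psi=1$, we have $\Lambda_\tau=\lambda^{1/2}\iint K(y,s)\,dy\,ds$ with

$$K(y,s)=\iint(e^{i\lambda\Psi}\chi_\tau)(y+wu,s+hv)\,\psi(v)\prod_jg_j(y_j+wu_j)\psi(u_j)\,du\,dv.$$

This vanishes unless $y\in\Omega$ and $z=s-t^*(y)$ is small. Define

$$E(u,v)=\lambda\Big\{\Psi(y+wu,s+hv)-\sum_ja_j(y_j+wu_j,T_j)-hv\,S_t(y,s)\Big\}.$$

By (A.10), $\nabla E(0,0)=0$. We claim that each derivative of $E$ of order $p\ge2$ is bounded, uniformly in $y,s,\tau,\lambda$.

A derivative involving both $u$ and $v$ is $O(\lambda wh)=O(1)$. A derivative in $v$ alone is $O(\lambda h^2)=O(\tau^{k+1})$. For derivatives in $u$ alone we use $|T_j-s|\le C\tau^{k+2}$ and $|D^pR|\le C\tau^{\max(k+3-p,0)}$. These follow from (A.11) and (A.6), and are trivial in the regular case. Since $w\le\tau$, such a derivative is bounded by

$$C\lambda w^p\big(\tau^{k+2}+\tau^{\max(k+3-p,0)}\big)\le C\lambda w^2\tau^{k+1}=C.$$

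The derivatives of $\chi_\tau(y+wu,s+hv)$ in $(u,v)$ are also bounded, again because $w\le\tau$.

Consequently, on the support of the windows,

$$e^{iE(u,v)}\chi_\tau(y+wu,s+hv)=\iint H(\xi,\eta)e^{i\xi\cdot u+i\eta v}\,d\xi\,d\eta,$$

where $|H(\xi,\eta)|\le C(1+\eta^2)^{-2}\prod_j(1+\xi_j^2)^{-1}$. After inserting this in $K$, the integrals in $u_1,u_2,u_3,v$ factorize. As $\lambda h=1/w$, the integral in $v$ is at most $C\{1+(\eta+S_t(y,s)/w)^2\}^{-1}$ in modulus. Since $|S_t(y,s)|\ge c|z|$, we obtain

$$|K(y,s)|\le\frac{C}{1+z^2/w^2}\prod_jA_j(y_j,T_j).$$

Integration in $y$ and $z$ proves (b).

*Proof of (c):* Fix $z$. All statements below are uniform in $z$, provided that $U$ and the range of $z$ are small enough. We use the coordinates $(y_1,y_3,T)$ with $T=T_3$. They are admissible because $\partial_2T_3=m_{23}$ in the regular case, while in the singular case $\nabla T_3(x^0)=\nabla t^*(x^0)$ is a nonzero multiple of $\omega$. Subscripts $y_1,y_3,T$ denote derivatives in these coordinates.

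In the singular case the coordinate directions of $y_1$ and $y_3$ at $x^0$ are parallel to $V_3$ and $V_1$. So (B2) gives

$$|\phi_{y_1}|\ge c,\qquad|\phi_{y_3}|\ge c. \tag{A.12}$$

For the central piece, $y_1$ is thus confined to an interval of length $C\tau$ when $(y_3,T)$ is fixed. By (a), $\int_\Omega A_3^2\,dy\le Ch\tau$. The same holds for $A_1$ by symmetry, and $A_1A_2A_3\le C(A_1^2+A_3^2)$ proves the first claim.

For the remaining pieces write $T_1=F(y_1,y_3,T)$. Fix $y_1\neq y_1'$ and consider the map

$$(y_3,T)\longmapsto\big(F(y_1,y_3,T),\,F(y_1',y_3,T)\big) \tag{A.13}$$

on the set where both $(y_1,y_3,T)$ and $(y_1',y_3,T)$ lie in $\Omega$. We show that it is injective, with Jacobian at least $c\tau^k|y_1-y_1'|$ in modulus.

In the regular case the coordinate direction of $y_1$ is parallel to $V_3$, so (A.3) gives $F_{y_1}=q_1$. The common kernel of $dy_1$ and $dT_1$ is spanned by $V_1$, and $V_1q_1\neq0$ by (A.4). Hence the matrix $\partial(F,F_{y_1})/\partial(y_3,T)$ is nonsingular at $x^0$. Replace the second component of (A.13) by the difference quotient of $F$ between $y_1$ and $y_1'$. On a small box the derivative of the resulting map is uniformly close to this matrix, which proves the claim.

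For an outer piece, (A.11) gives $F=T+\nu\phi^{k+2}$ with $\nu=c_1-c_3$. The value $\nu(x^0,0)$ is a nonzero multiple of

$$m_{23}\partial_1\phi-m_{12}\partial_3\phi=-V_2\phi,$$

so $|\nu|\ge c$. Moreover $F_T\ge1/2$. A level curve of $F(y_1,\cdot,\cdot)$ is therefore a graph $T=\theta(y_3)$ with $\theta'=O(|\phi|^{k+1})$. In a slightly enlarged box it is defined over the whole range of $y_3$.

By (A.12), both $\phi(y_1,y_3,\theta(y_3))$ and $\phi(y_1',y_3,\theta(y_3))$ are strictly monotone in $y_3$. The set of $y_3$ for which both satisfy $\tau/4\le\pm\phi\le3\tau$ is thus an interval. By monotonicity in $y_1$, on this interval the same inequalities hold for every $\bar y$ between $y_1$ and $y_1'$. There we have

$$\frac{d}{dy_3}F_{y_1}(\bar y,y_3,\theta(y_3))=(k+2)(k+1)\,\nu\,\phi^k\phi_{y_1}\phi_{y_3}+O(\tau^{k+1}).$$

This has constant sign and modulus at least $c\tau^k$. Integration in $\bar y$ shows that the second component of (A.13) is strictly monotone along the level curve, with derivative at least $c\tau^k|y_1-y_1'|$ in modulus. Together with $F_T\ge1/2$ this proves the claim.

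Now put $G(y_3,T)=\int1_\Omega\,A_1(y_1,F(y_1,y_3,T))^2\,dy_1$. We expand $G^2$, change variables by (A.13) and use (a). This gives

$$\iint G^2\,dy_3\,dT\le C\iint\min\Big\{1,\frac{h^2\tau^{-k}}{|y_1-y_1'|}\Big\}dy_1\,dy_1'\le Ch^2\tau^{-k}\log\lambda,$$

since $h^2\tau^{-k}=\tau/\lambda\ge\lambda^{-2}$. By the Cauchy–Schwarz inequality and (a),

$$\int_\Omega A_1^2A_3\,dy\le C\iint G\,A_3\,dy_3\,dT\le Ch^{3/2}\tau^{-k/2}(\log\lambda)^{1/2}.$$

The same argument applies with the indices 1 and 2 interchanged. Since $2A_1A_2\le A_1^2+A_2^2$, assertion (c) follows. □

**Proof of Theorem 1 [the upper bounds for $I$]:**

We have $Z_a(\sigma)\ge c\,|\{x\in Q:|m-a|\le\sigma\}|$. By Lemma 1 it suffices to find a smooth additive $a$ for which this volume is at least $c\sigma^\kappa$. We construct $a$ near an interior point and extend its components smoothly.

In case (i) apply (A.2) to the diagonal. Then $m-a=O((x_1-x_2)^2)$, which gives $c\sigma^{1/2}$.

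In case (ii) apply Lemma 2 at an interior zero of $\phi$ and take $a=S(\cdot,0)$. Since $t^*(x)$ is a critical point of $S(x,\cdot)$,

$$|m-a|\le C\big\{(t^*)^2+|\phi|^{k+3}\big\}.$$

Both $t^*$ and $\phi$ vanish at $x^0$. Their gradients are nonzero and independent there, because $V_1t^*=0\neq V_1\phi$. This gives $c\sigma^{1/2+1/(k+3)}$.

In case (iii) take the constant $a=m(x^0)$, where $x^0$ is an interior point with $\nabla m(x^0)\neq0$. This gives $c\sigma$.

In case (iv) apply (A.2) to an integral curve $\gamma$ of $V_1-V_2=(m_{23},m_{13},-2m_{12})$. Use the local coordinates $x=\gamma(s)+vV_3(\gamma(s))+z\,\omega(\gamma(s))$. By (A.5) and Taylor's formula, $m-a=O(z^2+|v|^3)$, which gives $c\sigma^{5/6}$. The function $a$ does not depend on $\sigma$, so it lies in $\mathcal A_B$ for large $B$. The bound therefore also holds for the restricted hypothesis.

**Proof of Theorem 1 [the lower bounds for $I^*$]:**

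Let $D(\lambda)$ be the supremum of $|\int_Qe^{i\lambda m}\prod_jg_j(x_j)\,dx|$ over $|g_j|\le1$. It is even in $\lambda$ and at most 1. If $\zeta$ is standard normal, then $e^{-u^2/(2\sigma^2)}=E[e^{i\zeta u/\sigma}]$. Taking $g_j=e^{-i\zeta a_j/\sigma}$ yields

$$Z(\sigma)\le\max_Qf\cdot E\big[D(|\zeta|/\sigma)\big]. \tag{A.14}$$

In case (i), (H) gives $D(\lambda)\le C\lambda^{-1/2}$, so $Z(\sigma)\le C\sigma^{1/2}$.

In case (iii) use a partition of unity. On each part apply (H) to the pairs $(x_i,x_p)$ and $(x_j,x_q)$, with the other variables fixed. This gives $D(\lambda)\le C\min(1,\lambda^{-1})$, so $Z(\sigma)\le C\sigma\log(1/\sigma)$.

In cases (ii) and (iv), (3.5) gives $Z(\sigma)\le C\sigma^\kappa\{\log(1/\sigma)\}^{3/2}$, with $\kappa$ as in (3.4) and $\kappa=3/4$, respectively. All these bounds hold for $\sigma\le1/3$, and Lemma 1 yields the first inequality in (3.3).

The same calculation proves the last statement of Theorem 2. If (3.5) held with an exponent $\kappa'\in(\kappa,1)$, then (A.14) would contradict the bound $Z(\sigma)\ge c\sigma^\kappa$ obtained above.

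**Proof of Theorem 1 [the restricted hypothesis]:**

The modified test is valid by the argument of Lemma 1. If it accepts, (A.1) holds for some member of a finite $\sigma/5$-net of $\mathcal A_B$ in the supremum norm. So the first inequality of (2.5) holds with the supremum in $Z$ taken over $\mathcal A_B$. By integration over the level sets of $m-a$, it remains to prove

$$\sup_{a\in\mathcal A_B}|\{x\in Q:|m-a|\le\delta\}|\le C\delta^{5/6}. \tag{A.15}$$

After extension to a neighbourhood of $Q$, the functions $u=m-a$ form a relatively compact set in $C^3$. It is therefore enough to prove (A.15) near one point $x^0\in Q$, uniformly for $u$ near one element $u_0$ of the closure. If $\nabla u_0(x^0)\neq0$, the volume is $O(\delta)$.

Otherwise note that $D^2u_0(x^0)\ne0$ by (B1). Choose linear coordinates $(v,z)\in\mathbb R^2\times\mathbb R$ centred at $x^0$ in which this matrix is diagonal with nonzero last entry. Let $z(v)$ be the local critical point of $u(v,\cdot)$, and put $\bar u(v)=u(v,z(v))$. Since $\nabla\bar u=\nabla_vu(v,z(v))$, the function $\bar u$ is $C^3$ and depends continuously on $u$ in that norm. For $u=u_0$, its second and third derivatives at $v=0$ agree with those of $u_0(\cdot,0)$.

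If the Hessian has rank at least two, then $D^2\bar u(0)\neq0$. If it has rank one, it equals $b\,\omega\omega^T$, the $v$-plane is $\omega^\perp$, and $D^3\bar u(0)(V_1,V_2,V_3)=J(x^0)\neq0$. In both cases some directional derivative of $\bar u$ of order two or three is locally bounded away from zero, uniformly for $u$ near $u_0$.

A univariate function whose $p$-th derivative is at least $c$ in modulus on an interval lies in $[-\eta,\eta]$ on a set of measure at most $C\eta^{1/p}$ (see Carbery, Christ and Wright, 1999). Hence, locally, $|\{v:|\bar u(v)|\le\eta\}|\le C\eta^{1/3}$.

For fixed $v$, the quantities $|u-\bar u(v)|$ and $u_z^2$ are both of exact order $(z-z(v))^2$. The set of $z$ with $|u(v,z)|\le\delta$ thus has measure at most $C\delta(\delta+|\bar u(v)|)^{-1/2}$. Splitting according to the dyadic size of $|\bar u|$ bounds the volume by

$$C\sum_{j\ge0}\delta\,(2^j\delta)^{-1/2}(2^j\delta)^{1/3}\le C\delta^{5/6}.$$

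This proves (A.15) and completes the proof of Theorem 1. □
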